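\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\renewcommand\Im{\operatorname{Im}}
\renewcommand\Re{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Sharp rates for multiple SLE hulls]{Sharp Rates of Convergence for Multiple SLE Hulls with Several Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the hull of $N$ SLE curves driven by Dyson Brownian motion, $\beta\ge1$, with the hydrodynamic hull grown from the same initial measure. If the starting points are bounded and each carries at least $m$ curves, the Hausdorff distance between the hulls is $O(N^{-1/4+\eps}m^{-1/12})$ on bounded time intervals. For finitely many sources of fixed masses this is $N^{-1/3+\eps}$, the order that Campbell, Luh and Margarint obtained for the Loewner maps with one source. We show that for hulls the exponent $1/3$ cannot be improved. For two sources of unequal rational masses and $\beta=1,2$, the largest distance over a long enough time interval, multiplied by $N^{1/3}$, converges in law to an explicit multiple of $|\mathrm{TW}_\beta|^{1/2}$, where $\mathrm{TW}_\beta$ is a Tracy--Widom variable. Moving the starting point of a single curve can lower the exponent to $1/4$, which is therefore optimal for general bounded initial conditions.
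\end{abstract}

\maketitle

\section{Introduction and main results}

The Schramm--Loewner Evolution (SLE) encodes a random planar curve by a Brownian motion on the line \cite{Schramm}. When several curves grow at once, the natural drivers are the eigenvalue processes of random matrix theory. These eigenvalues are very rigid, and we ask how much of their rigidity passes to the set occupied by the curves.

A family $(\nu_t)$ of probability measures on $\RR$, with continuously moving compact supports, drives the Loewner equation
\begin{equation}\label{eq:loewner}
\partial_tg_t(z)=\int_\RR\frac{2\,\nu_t(dx)}{g_t(z)-x},\qquad g_0(z)=z\in\CC .
\end{equation}
The solution lives until it reaches $\supp\nu_t$. The \emph{hull} $K_t$ is the compact set of points of the closed upper half-plane $\overline\HH$ whose lifetime is at most $t$. The function $g_t$ maps $H_t=\HH\setminus K_t$ conformally onto $\HH$.

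For $\beta\ge1$ and $\kappa=8/\beta$, Dyson Brownian motion is the ordered solution of
\begin{equation}\label{eq:dbm}
d\lambda^{(j)}_t=\sqrt{\frac\kappa N}\,dB^{(j)}_t+\frac4N\sum_{l\ne j}\frac{dt}{\lambda^{(j)}_t-\lambda^{(l)}_t},\qquad j=1,\dots,N .
\end{equation}
Particles may start together, and they are distinct at all positive times \cite[Proposition 4.3.5]{AGZ}. Their empirical measure $\mu^N_t$ drives the multiple SLE maps $g^N_t$, with hulls $K^N_t$. We write
\[
\mu=\mu^N_0=\sum_{l=1}^np_l\delta_{x_l},\qquad x_1<\dots<x_n,\qquad m=N\min_lp_l ,
\]
and call the $x_l$ the \emph{sources}. Thus $m$ is the least number of curves at a source. Let $\mu_t^\infty$ be the free convolution of $\mu$ with the semicircle law of variance $4t$. Its transform $M_t^\infty(z)=\int 2(z-x)^{-1}\mu_t^\infty(dx)$ solves the complex Burgers equation $\partial_tM=-2M\partial_zM$. The measures $\mu_t^\infty$ drive the hydrodynamic maps $g^\infty_t$, with hulls $K^\infty_t$. The normalization in \eqref{eq:dbm} is that of \cite{dMS,HK}, and it matches the Burgers equation and the matrix model of \cite{CLM}.

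The link between SLE and Dyson Brownian motion goes back to Cardy \cite{Cardy}. Del Monaco and Schlei{\ss}inger \cite{dMS} proved that the maps converge locally uniformly to their hydrodynamic limit; see also \cite{dMHS}. Hotta and Katori \cite{HK} computed the limiting hull for one source and for two equal sources. Campbell, Luh and Margarint \cite{CLM} made the convergence quantitative. For one source and $\beta=1,2$ they showed that $|g^N_t-g^\infty_t|=O(N^{-1/3+\eps})$, uniformly in $t\le T$, on compact sets away from the hull. They remarked that general bounded initial conditions can also be treated, and proposed to strengthen the estimates as one approaches the hull. Simulations of the fluctuations of the maps appear in \cite{KM}.

Convergence of the maps does not imply convergence of the hulls, since a long curve close to $\RR$ barely changes the map. In this work we estimate the Hausdorff distance $d_H$ between the hulls themselves, and we give two examples showing how far such estimates can go.

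\begin{theorem}\label{thm:upper}
Fix $\beta\ge1$ and $R_0,T,\eps>0$. Uniformly over initial configurations in $[-R_0,R_0]$,
\[
\sup_{t\in[0,T]}d_H(K^N_t,K^\infty_t)\le N^{-1/4+\eps}m^{-1/12}
\]
with overwhelming probability.\footnote{See Definition \ref{def:wop}.} In particular, the order is $N^{-1/3+\eps}$ if the masses $p_l$ are bounded below, and it is at most $N^{-1/4+\eps}$ in all cases.
\end{theorem}

Our main result says that the exponent $1/3$ is attained with two sources. Fix a rational $p\in(1/2,1)$, put $q=1-p$, and let $N\to\infty$ through integers with $pN\in\mathbb N$.

\begin{theorem}\label{thm:two}
Let $\beta\ge1$ and $\mu=p\delta_{-p}+q\delta_q$. Let $t_*,\gamma,c_p>0$ and $E_*\in\RR$ be the constants in \eqref{eq:constants}, which depend only on $p$, and set $\chi_N=N^{2/3}(\lambda^{(pN)}_{t_*}-E_*)/\gamma$. For every $T>t_*$, with overwhelming probability,
\[
N^{1/3}\sup_{t\in[0,T]}d_H(K^N_t,K^\infty_t)=c_p|\chi_N|^{1/2}+o(1).
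\]
If $\beta=1$ or $\beta=2$, the left side converges in distribution to $c_p|\mathrm{TW}_\beta|^{1/2}$.
\end{theorem}

The exponent $1/4$ is attained as well, whichever deterministic approximation is used.

\begin{theorem}\label{thm:three}
Let $\beta\ge1$. There are $a\in(-p,0)$ and $t_a,c>0$ with the following property. Start $pN-1$ particles at $-p$, one at $a$, and $qN$ at $q$. Then for all large $N$ and every deterministic nonempty compact set $K$,
\[
\Prob\Big(d_H(K^N_{t_a},K)\ge\tfrac13N^{-1/4}\Big)\ge c .
\]
\end{theorem}

\begin{remark}
The natural coordinate for the hull is $L(z)=\int\log(z-x)\,\mu(dx)$, which has a critical point between any two consecutive sources. With two unequal sources, the lighter part of the hull reaches this point first and its base stops there. The heavier part arrives later, at time $t_*$, as a thin tongue along $\RR$. In the coordinate $L$ the end of the tongue fluctuates like an extreme eigenvalue, by $N^{-2/3}$. Inverting $L$ at a critical point takes a square root. An isolated particle fluctuates by $N^{-1/2}$, which gives $N^{-1/4}$.

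This obstruction is unrelated to the stability estimate of O'Rourke and Vu \cite{OV} that produces the exponent $1/3$ in \cite{CLM}. It lives near the real axis. Proposition \ref{prop:interior} gives the order $N^{-1+\eps}$ for the maps at a fixed distance from $K_T^\infty\cup\RR$, and the order $N^{-1/2+\eps}$ for the sets $K_t\cup\RR$. We do not claim that Theorem \ref{thm:upper} is sharp for one source, for two equal sources, or for $1\ll m\ll N$.
\end{remark}

The random matrix input to Theorem \ref{thm:upper} is the following estimate. It covers all edges at all times, including the times at which gaps close.

\begin{theorem}\label{thm:support}
In the setting of Theorem \ref{thm:upper}, put $\sigma=N^{-1/2}m^{-1/6}$ and $h_t=(\sqrt t+N^{-1})N^\eps\sigma$. With overwhelming probability, for all $t\in[0,T]$,
\[
d_H(\supp\mu^N_t,\supp\mu^\infty_t)\le h_t ,
\]
and $\mu^N_t(w,\infty)=\mu^\infty_t(w,\infty)$ for all real $w$ with $\dist(w,\supp\mu^\infty_t)>h_t$.
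\end{theorem}

Several of our tools come from earlier work. The local law of Section \ref{sec:local} follows the method of characteristics of Huang and Landon \cite{HL}. That method was applied to extreme particles in \cite{AH,AgH}, and rigidity of bands at regular edges is proved for matrix models in \cite{AEKS}. The martingale of Section \ref{sec:upper} is the one that couples multiple SLE with the Gaussian free field \cite{KK}. Its deterministic limit \eqref{eq:conserved} appears in special cases in \cite{HK} and is analogous to the integral of motion in \cite{ABKM}. The Tracy--Widom limit of $\chi_N$ is quoted from \cite{AEKS}.

Section \ref{sec:hull} shows how to read the distance to a hull from one Loewner trajectory. Section \ref{sec:rmt} contains the random matrix estimates and the proof of Theorem \ref{thm:support}. Theorems \ref{thm:upper}, \ref{thm:two} and \ref{thm:three} are proved in Sections \ref{sec:upper}, \ref{sec:two} and \ref{sec:three}. The Appendix treats the regularity of $\mu^\infty_t$.

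\section{Distance to the multiple SLE hull}\label{sec:hull}

We first consider a general chain \eqref{eq:loewner}. The map $g_t$ is univalent outside $K_t$ and its mirror image, and its values there avoid $\supp\nu_t$. If the drivers are bounded on $[0,T]$, then so are $K_t$ and $g_t(z)-z$; see \cite[Section 2]{CLM}. The equation and the Schwarz lemma give
\begin{equation}\label{eq:basic}
(\Im g_t(z))^2\ge r^2-4t,\qquad \Im g_t(z)\ge \tfrac r2|g_t'(z)|\qquad\text{if }B(z,r)\subset H_t .
\end{equation}
For $z\in H_t$ define
\[
A_t(z)=\inf_{s\le t}\frac{\dist(g_s(z),\supp\nu_s)}{\Im g_s(z)}\ge1 .
\]

\begin{lemma}\label{lem:distance}
Let $z\in H_t$, $y=\Im z$ and $\Lambda=1+\log(y/\Im g_t(z))$. Then
\[
\frac{\dist(z,K_t)}{4y}\le A_t(z)\le16\Lambda\max\Big(1,\frac{\dist(z,K_t)}y\Big).
\]
\end{lemma}

\begin{proof}
Let $d=\dist(z,K_t)$ and $s\le t$. Since $g_s$ is univalent on $B(z,d)$, Koebe's theorem gives $\dist(g_s(z),\supp\nu_s)\ge d|g_s'(z)|/4$. The Schwarz--Pick lemma for $g_s^{-1}$ gives $|g_s'(z)|\ge\Im g_s(z)/y$. This proves the first inequality.

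For the second, put $A=A_t(z)$ and $\rho=A/(16\Lambda)$. We may assume $\rho\ge1$. For $0<|z'-z|\le\rho y$ let $Q_s=|g_s(z')-g_s(z)|/\Im g_s(z)$. As long as $Q_s\le2\rho$, the point $g_s(z')$ is at distance at least $\frac A2\Im g_s(z)$ from $\supp\nu_s$, and
\[
\partial_s\log Q_s=\Re\int\frac{g_s(z')-\overline{g_s(z)}}{g_s(z')-x}\,\frac{2\,\nu_s(dx)}{|g_s(z)-x|^2}\le-\frac{8\rho}A\,\partial_s\log\Im g_s(z).
\]
Hence $Q_s\le\rho e^{1/2}<2\rho$. So $z'$ survives beyond time $t$, and $d\ge\rho y$.
\end{proof}

From now on we omit the superscript $\infty$, so that $g_t,K_t,H_t,A_t,\mu_t$ refer to the hydrodynamic chain. Put
\[
L_t(w)=\int\log(w-x)\,\mu_t(dx),\qquad G_t(w)=\int\frac{\mu_t(dx)}{w-x},
\]
with $\Im\log\in(0,\pi)$ on $\HH$. Write $L=L_0$ and $G=G_0$, and define $L^N_t,G^N_t$ from $\mu_t^N$ in the same way. Each $L_t$ is injective on $\HH$, because $\Im L_t'<0$. For bounded $z\in\HH$ we have $|G(z)|\ge|\Im G(z)|\ge c\Im z$.

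We use Biane's description of $\mu_t$ \cite{Biane}. For $t>0$, the function $\Phi_t(\zeta)=\zeta+4tG(\zeta)$ maps
\[
\Omega_t=\Big\{\zeta\in\CC:\ 4t\sum_l p_l|\zeta-x_l|^{-2}<1\Big\}
\]
conformally onto $\CC\setminus\supp\mu_t$. Its inverse $\omega_t$ extends continuously from $\HH$ to $\overline\HH$, and $G_t=G\circ\omega_t$. The density of $\mu_t$ is $\Im\omega_t/(4\pi t)$, and $\omega_t$ is analytic where this density is positive. By the Cauchy--Schwarz inequality and by integration in $\zeta$,
\begin{equation}\label{eq:biane}
|G_t|\le\frac1{2\sqrt t},\qquad L_t(\Phi_t(\zeta))=L(\zeta)+2tG(\zeta)^2 .
\end{equation}
Taking imaginary parts gives
\begin{equation}\label{eq:count}
\mu_t(\Phi_t(\zeta),\infty)=\mu(\zeta,\infty)\qquad\text{for real }\zeta\in\overline{\Omega_t}.
\end{equation}
An edge of $\supp\mu_t$ has the form $\Phi_t(\xi_t)$ with $\Phi_t'(\xi_t)=0$. Its velocity is therefore $4G(\xi_t)$, which is at most $2/\sqrt t$ in modulus.

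The Burgers equation integrates to $\partial_tL_t=-2G_t^2$. Since $\partial_tg_t=2G_t(g_t)$, we obtain
\begin{equation}\label{eq:conserved}
L_t(g_t(z))=L(z),\qquad G_t(g_t(z))\,g_t'(z)=G(z).
\end{equation}
By injectivity, a point $z\in\HH$ belongs to $H_t$ exactly when $L(z)\in L_t(\HH)$. If $B(z,r)\subset H_t$, then
\begin{equation}\label{eq:height}
\Im g_t(z)\,|G_t(g_t(z))|\ge\tfrac r2|G(z)|,\qquad \Im g_t(z)\ge c(\sqrt t+r)\,r|G(z)| .
\end{equation}
The first bound follows from \eqref{eq:basic} and \eqref{eq:conserved}. For $t\ge r^2/8$ the second follows from the first and \eqref{eq:biane}. For $t\le r^2/8$ it follows from \eqref{eq:basic} and $r|G(z)|\le1$.

\section{Random Matrix Techniques}\label{sec:rmt}

In this section and the next, constants do not depend on the initial configuration in $[-R_0,R_0]$. We always take $\eps$ small and $N$ large.

\subsection{Tools}

\begin{definition}\label{def:wop}
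An event holds \emph{with overwhelming probability} if its complement has probability $O_D(N^{-D})$ for every $D>0$. Error terms on such events are bounded deterministically.
\end{definition}

Let $M$ be a continuous complex local martingale with $M_0=0$, and let $\delta>0$ be deterministic. By the exponential martingale inequality, with overwhelming probability,
\begin{equation}\label{eq:mart}
|M_t|\le \delta\log N\quad\text{for all $t$ such that }\langle M,\overline M\rangle_t\le C\delta^2 .
\end{equation}
For $w\in\HH$, It\^o's formula and symmetrization of the drift in \eqref{eq:dbm} give
\begin{equation}\label{eq:ito}
dL^N_t(w)=\Big(-2G^N_t(w)^2+\frac{\kappa-4}{2N}\,\partial_wG^N_t(w)\Big)dt-\frac{\sqrt\kappa}{N^{3/2}}\sum_j\frac{dB^{(j)}_t}{w-\lambda^{(j)}_t}.
\end{equation}

A \emph{test function at scale $d$} is a real function $f$, supported in an interval of length $O(d)$ inside a fixed bounded set, with $|f^{(k)}|\le Cd^{-k}$ for $0\le k\le3$. We assume $N^{-2}\le d\le C$. Set
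\[
\tilde f(x+iv)=\big(f(x)+ivf'(x)-\tfrac12v^2f''(x)\big)\vartheta(v/d),
\]
where $\vartheta$ is a smooth cutoff supported in $[-1,1]$ and equal to $1$ near $0$. Then $|\bar\partial\tilde f|\le Cv^2d^{-3}$. If $V$ is holomorphic near $\supp\tilde f$, the Cauchy--Pompeiu formula states that
\begin{equation}\label{eq:CP}
f(x)V(x)=-\frac1\pi\int_\CC\frac{V(w)\,\bar\partial\tilde f(w)}{w-x}\,d^2w .
\end{equation}

\subsection{Concentration of the Cauchy transform}\label{sec:local}

\begin{proposition}\label{prop:local}
With overwhelming probability, for all $t\le T$ and all $w$ with $|\Re w|\le N$ and $0<\Im w\le N$,
\begin{align}
|G^N_t(w)-G_t(w)|&\le\frac{N^\eps}{N\Im w}&&\text{if }\max(t,\Im w)\ge N^{-10},\label{eq:localG}\\
|L^N_t(w)-L_t(w)|&\le N^{\eps-1}&&\text{if }\Im w\ge N^{-10}.\label{eq:localL}
\end{align}
\end{proposition}

\begin{proof}
Let $\phi=N^{\eps/3}$ and fix $\zeta\in\HH$ with $|\zeta|\le3N$. Put
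\[
w_s=\Phi_s(\zeta),\quad v=|\Im G(\zeta)|,\quad \eta_s=\Im w_s=\Im\zeta-4sv,\quad \Delta_s=G^N_s(w_s)-G(\zeta).
\]
Consider the times at which $\eta_s\ge N^{-10}/2$ and $N\eta_sv\ge\phi^2/2$, and stop when $|\Delta_s|$ reaches $\phi/(N\eta_s)$. Until then $|\Im G^N_s(w_s)|\le(1+2/\phi)v$. Differentiating \eqref{eq:ito} in $w$ gives
\[
d\Delta_s=\Big(-4\Delta_s\,\partial_wG^N_s(w_s)+\frac{\kappa-4}{2N}\,\partial_w^2G^N_s(w_s)\Big)ds+dM_s .
\]
For $k\ge2$ we have $N^{-1}\sum_j|w_s-\lambda^{(j)}_s|^{-k}\le(1+2/\phi)v\eta_s^{1-k}$. So the second drift term integrates to $O(1/(N\eta_s))$, and $\langle M,\overline M\rangle_s\le C/(N\eta_s)^2$. Applying \eqref{eq:mart} on dyadic ranges of $\eta_s$, we get
\[
|\Delta_s|\le\Big(1+\frac2\phi\Big)\int_0^s\frac{4v}{\eta_u}|\Delta_u|\,du+\frac{C\log N}{N\eta_s}.
\]
The integrating factor from $u$ to $s$ is $(\eta_u/\eta_s)^{1+2/\phi}\le2\eta_u/\eta_s$. Gr\"onwall's inequality gives $|\Delta_s|\le C(\log N)^2/(N\eta_s)$, so the process is not stopped. All these quantities are $N^C$-Lipschitz in $\zeta$. A union bound over a polynomial net therefore gives $|G^N_t-G_t|\le\phi/(N\eta)$ at every $w=E+i\eta$ in our range with $\eta\ge N^{-10}$ and $N\eta|\Im G_t(w)|\ge\phi^2$. For $t\ge N^{-10}$ the second condition implies the first, by \eqref{eq:biane}.

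For any Cauchy transform $F$, the function $\eta|\Im F(E+i\eta)|$ is nondecreasing in $\eta$, and $|F'|\le|\Im F|/\eta$. At each remaining point of \eqref{eq:localG} there is thus an $\eta_*\in(\eta,N)$ with $N\eta_*|\Im G_t(E+i\eta_*)|=\phi^2$, and the bound just proved holds at $E+i\eta_*$. At heights $\eta'<\eta_*$ it follows that $|\partial_w(G^N_t-G_t)|\le3\phi^2/(N\eta'^2)$. Integrating gives $|G^N_t-G_t|\le4\phi^2/(N\eta)$, which proves \eqref{eq:localG}.

Finally, $|L^N_t(iN)-L_t(iN)|\le1/N$ by \eqref{eq:ito} and \eqref{eq:mart}. Integrating the last bound from $iN$, first horizontally and then vertically, gives \eqref{eq:localL}.
\end{proof}

On this event, \eqref{eq:CP} with $V=1$ shows that every test function satisfies
\begin{equation}\label{eq:linear}
\Big|\int f\,d\mu^N_t-\int f\,d\mu_t\Big|\le CN^{\eps-1},\qquad t\le T .
\end{equation}
Here and below, the strip $|\Im w|<N^{-10}$ contributes a negligible amount by the trivial bound $|G^N_t|,|G_t|\le1/|\Im w|$.

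\subsection{Transport of test functions}

The next lemma is precise enough to detect a single particle.

\begin{lemma}\label{lem:transport}
For $s$ in an interval $I\subset[0,T]$, let $w_s\in[-C,C]$, $d_s\in[N^{-2},C]$, $\psi_s$ and $V_s$ be deterministic. Assume that:
\begin{enumerate}
\item $\psi_s(x)\in[0,1]$ is smooth in $(s,x)$, the derivative $\psi_s'$ is supported in $[w_s-d_s,w_s+d_s]$, and $|\psi_s^{(k)}|\le Cd_s^{-k}$ for $k\le4$;
\item $V_s$ is holomorphic on $B(w_s,2d_s)$ and real on the real axis, and $|V_s-G_s|\le1/(Nd_s)$ at the nonreal points of this disc;
\item $\partial_s\psi_s=-4V_s\psi_s'$, and $\int_I(Nd_s^2)^{-1}ds\le N^{-\delta}$ for a fixed $\delta>0$.
\end{enumerate}
Then, with overwhelming probability, $Y_s=\sum_j\psi_s(\lambda^{(j)}_s)$ varies by less than $1/2$ on $I$.
\end{lemma}

\begin{proof}
By It\^o's formula,
\[
dY_s=NJ_s\,ds+\frac{\kappa-4}{2N}\sum_j\psi_s''(\lambda_s^{(j)})\,ds+\sqrt{\frac\kappa N}\sum_j\psi_s'(\lambda_s^{(j)})\,dB^{(j)}_s,
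\]
where
\[
J_s=2\iint\frac{\psi_s'(x)-\psi_s'(x')}{x-x'}\,\mu^N_s(dx)\mu^N_s(dx')-4\int V_s\psi_s'\,d\mu^N_s .
\]
The function $f=d_s\psi_s'$ is a test function at scale $d_s$. By \eqref{eq:CP} and $\int V_s^2\,\bar\partial\tilde f\,d^2w=0$,
\[
J_s=-\frac2{\pi d_s}\int_\CC(G^N_s-V_s)^2\,\bar\partial\tilde f\,d^2w .
\]
Take $\eps=\delta/4$ and stop if \eqref{eq:localG} fails. Until then $|J_s|\le CN^{2\eps}/(Nd_s)^2$. By (2), the $\mu_s$-mass of $(w_s-2d_s,w_s+2d_s)$ is $O(1/N)$. So by \eqref{eq:linear} at most $CN^\eps$ particles lie in $\supp\psi_s'$. The total drift and the quadratic variation of $Y$ are therefore $O(N^{-\delta/2})$, and \eqref{eq:mart} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:support}}\label{sec:barrier}

Put $\sigma_t=(\sqrt t+N^{-1})\sigma$. Fix $t>0$ and a real $w$ at distance $d=N^\eps\sigma_t$ from $\supp\mu_t$. For $s\le t$ let
\[
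F_s=\Phi_s\circ\omega_t=(1-s/t)\,\omega_t+(s/t)\,\mathrm{id},\qquad w_s=F_s(w),\qquad d_s=dF_s'(w)/16 .
\]
We call the path $(w_s)$ a \emph{barrier}, and claim that with overwhelming probability no particle touches it.

Since $\Omega_t\subset\Omega_s$, the map $F_s$ is univalent on $B(w,d)$ and its image avoids $\supp\mu_s$. By Koebe's theorem this image contains $B(w_s,4d_s)$. In particular $d_s\le C$. Also $d_s\ge d/16$, because $\omega_t'\ge1$ on the gaps of $\supp\mu_t$. Choose a smooth $\psi:\RR\to[0,1]$ supported in $[-1/20,1/20]$ with $\psi(0)=1$. Set $\psi_s=\psi((F_s^{-1}-w)/d)$, extended by zero. Koebe's growth theorem and Cauchy's estimates give condition (1) of Lemma \ref{lem:transport}. We take $V_s=G_s$, and the transport equation holds because $\partial_sF_s=4G_s\circ F_s$. Since $d_s$ is affine in $s$, Lemma \ref{lem:regular}(ii) gives
\[
\int_0^t\frac{ds}{Nd_s^2}=\frac{256\,t}{Nd^2\omega_t'(w)}\le\frac{Ct^{3/4}}{N(m/N)^{1/4}d^{3/2}}\le CN^{-3\eps/2}.
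\]
As $Y_0=0$, the lemma gives $Y_s<1/2$ for $s\le t$, and the claim follows. By continuity of the paths and \eqref{eq:count},
\[
\mu^N_s(w_s,\infty)=\mu(w_0,\infty)=\mu_s(w_s,\infty).
\]

Apply this to all $t\in N^{-10}\mathbb N$ with $t\le T+1$, and to the at most $2N$ choices of $w$ for each $t$. During a time $N^{-10}$, edges and barriers move by at most $4N^{-5}$. Hence, for any $s\le T$, a real point at distance more than $2N^\eps\sigma_s$ from $\supp\mu_s$ lies between two barriers in the same gap, or beyond an outermost barrier. Such a point is not a particle, and $\mu_s^N$ and $\mu_s$ have the same mass to its right.

Conversely, suppose that $w\in\supp\mu_t$ and that no particle lies within $2N^{4\eps}\sigma_t$ of $w$. By \eqref{eq:linear}, the interval $J$ with center $w$ and radius $N^{4\eps}\sigma_t$ has $\mu_t(J)\le CN^{\eps-1}$. By Lemma \ref{lem:regular}(i), $J$ meets at most $CN^\eps$ bands, each in a set of length at most $CN^\eps\sigma_t$. So $J$ contains points $w_1<w<w_2$ at distance at least $cN^{3\eps}\sigma_t$ from $\supp\mu_t$. The previous paragraph gives $\mu^N_t(w_1,w_2)=\mu_t(w_1,w_2)>0$, a contradiction. Since $\eps$ is arbitrary, the theorem follows. \qed

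\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

By Theorem \ref{thm:support}, the drivers are bounded with overwhelming probability, and hence so are the hulls and $g^N_t(z)-z$. We first compare the two chains at interior points of either domain.

\begin{proposition}\label{prop:interior}
Fix $C_0,\eps>0$. With overwhelming probability the following holds for all $t\le T$, $|z|\le C_0$ and $r\ge N^{-1}$ with $r|G(z)|\ge N^{2\eps-1}$. If $B(z,r)\subset H_t$ or $B(z,r)\subset H^N_t$, then $z\in H_t\cap H^N_t$ and
\[
|g^N_t(z)-g_t(z)|\le\frac{N^\eps}{Nr|G(z)|}\,\Im g_t(z).
\]
\end{proposition}

\begin{proof}
Write $g=g^N_t$ and $\phi=N^{\eps/2}$, and use Proposition \ref{prop:local} with $\eps/2$. By \eqref{eq:ito},
\[
X_t(z)=L^N_t(g(z))-\frac{\kappa-4}{4N}\log g'(z)\quad\text{satisfies}\quad dX_t=-\frac{\sqrt\kappa}{N^{3/2}}\sum_j\frac{dB^{(j)}_t}{g(z)-\lambda^{(j)}_t}.
\]
Put $\Upsilon_t=\Im g(z)/|g'(z)|$. The Loewner equation gives
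\[
\partial_t\log\Im g=-\frac2N\sum_j\frac1{|g-\lambda_t^{(j)}|^2},\qquad\partial_t\Upsilon_t^{-2}=\frac8N\sum_j\frac{|g'|^2}{|g-\lambda_t^{(j)}|^4},
\]
as well as $|\log g'|\le\log(\Im z/\Im g)$. So $X$ and its $z$-derivative $X'$ have brackets
\[
\langle X,\overline X\rangle_t=\frac\kappa{2N^2}\log\frac{\Im z}{\Im g(z)},\qquad\langle X',\overline{X'}\rangle_t\le\frac\kappa{8N^2\Upsilon_t^2}.
\]
If $B(z,r)\subset H^N_t$, then $\Upsilon_t\ge r/2$, and $|g''(z)/g'(z)|\le4/r$ by Bieberbach's inequality. Thus \eqref{eq:mart} gives, with overwhelming probability, for all $t\le T$, bounded $z$ and $r\ge N^{-1}$,
\begin{align}
|L^N_t(g(z))-L(z)|&\le\phi/N&&\text{if }\Im g(z)\ge N^{-10},\label{eq:X}\\
|G^N_t(g(z))g'(z)-G(z)|&\le\phi/(Nr)&&\text{if }B(z,r)\subset H^N_t.\label{eq:Xprime}
\end{align}
To get uniformity we use dyadic values of $r$ and a polynomial net in $z$. This is allowed because in both cases $\dist(z,\partial H^N_t)\ge cN^{-20}$, by Koebe's theorem and the bound on $\log g'$. The functions involved are then $N^C$-Lipschitz near $z$. Combining \eqref{eq:X} with \eqref{eq:localL}, we get for bounded $w'$
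\begin{equation}\label{eq:inverse}
|L(g^{-1}(w'))-L_t(w')|\le2\phi/N\qquad\text{if }\Im w'\ge N^{-10}.
\end{equation}

Let $w=g_t(z)$ if $B(z,r)\subset H_t$, and $w=g^N_t(z)$ otherwise. We claim that
\[
\Im w\,|G_t(w)|\ge\tfrac r4|G(z)|,\qquad\Im w\ge N^{-3},\qquad|L_t(w)-L(z)|\le2\phi/N .
\]
By \eqref{eq:basic}, either $t\ge r^2/8$ or $\Im w\ge r/2$, so \eqref{eq:localG} applies at $w$. In the first case the first bound is \eqref{eq:height}. In the second case it follows from \eqref{eq:basic}, \eqref{eq:Xprime} and \eqref{eq:localG}. When $t\ge r^2/8$, the second bound follows from the first and \eqref{eq:biane}. The third is then \eqref{eq:conserved} or \eqref{eq:inverse}.

Put $\rho=20\phi/(N|G_t(w)|)$, so that $\rho\le80\phi\Im w/(Nr|G(z)|)=o(\Im w)$. By Koebe's theorem, $|L_t-L_t(w)|\ge5\phi/N$ on $\partial B(w,\rho)$. By \eqref{eq:inverse} and Rouch\'e's theorem, both $L_t$ and $L\circ g^{-1}$ take the value $L(z)$ in $B(w,\rho)$. Since $L$ is injective, $z$ lies in both domains, and both $g_t(z)$ and $g^N_t(z)$ lie in $B(w,\rho)$.
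\end{proof}

We now work on the events of Theorem \ref{thm:support} and Proposition \ref{prop:interior}, with $C_0$ large. Since $|G(z)|\ge c\Im z$, the proposition has the following consequence for $r\ge\frac12N^{2\eps-1/2}$:
\begin{equation}\label{eq:high}
\text{a point of $K_t$ or $K^N_t$ of height at least $r$ is within $r$ of the other hull.}
\end{equation}
The next lemma deals with the points near the real axis.

\begin{lemma}\label{lem:compare}
Let $t\le T$, $|z|\le C_0/2$ and $y=\Im z\ge N^{2\eps-1/2}$. Suppose that
\begin{equation}\label{eq:far}
\dist(g_s(z),\supp\mu_s)\ge2h_s\quad\text{for all $s\le t$ such that }B(z,y/2)\subset H_s .
\end{equation}
Then $y+\dist(z,K^N_t)$ and $y+\dist(z,K_t)$ agree up to a factor $C\log N$. Condition \eqref{eq:far} holds whenever $y|G(z)|\ge N^{2\eps}\sigma$.
\end{lemma}

\begin{proof}
If $B(z,y/2)$ meets $K_t$, both distances are at most $y$ by \eqref{eq:high}. Otherwise Proposition \ref{prop:interior} gives $|g^N_s(z)-g_s(z)|=o(\Im g_s(z))$ for all $s\le t$. By \eqref{eq:far} and Theorem \ref{thm:support}, the numbers $A^N_t(z)$ and $A_t(z)$ then agree up to a constant factor. Now apply Lemma \ref{lem:distance} to both chains, noting that $\Lambda\le C\log N$ by \eqref{eq:height}. The last assertion follows from the second bound in \eqref{eq:height}.
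\end{proof}

To prove Theorem \ref{thm:upper}, take $y=N^{2\eps}\sqrt\sigma$ and let $z_0$ belong to one of the two hulls at time $t$. If $\Im z_0\ge y$, use \eqref{eq:high}. Otherwise put $z=\Re z_0+iy$. Then $y|G(z)|\ge cy^2\ge N^{2\eps}\sigma$, so by Lemma \ref{lem:compare} the other hull comes within $Cy\log N$ of $z_0$. Since $\sqrt\sigma=N^{-1/4}m^{-1/12}$ and $\eps$ is arbitrary, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}

\subsection{The limiting hull}

For $\mu=p\delta_{-p}+q\delta_q$ we have
\[
G(z)=\frac z{(z+p)(z-q)},\qquad L(z)=L(0)-\frac{z^2}{2pq}+O(|z|^3).
\]
On $(-p,q)$ we write $L=U+i\pi q$. The real function $U$ has its strict maximum at $0$. Since the vertical derivative of $\Im L$ is $\Re G$,
\begin{equation}\label{eq:sector}
\Im L(z)>\pi q\qquad\text{for small $z\in\HH$ with }\Re z<-|z|/10 .
\end{equation}

On $(-p,q)$ we have $G'<0$, and $G''$ decreases from $+\infty$ to $-\infty$. Its zero $\xi_c$ is negative, because $G''(0)=2p^{-2}-2q^{-2}<0$. For $0<t<t_c=-1/(4G'(\xi_c))$, the derivative $\Phi_t'$ has two zeros $\xi^-_t<\xi_c<\xi^+_t$ in $(-p,q)$, and both move towards $\xi_c$. The support of $\mu_t$ then consists of a left and a right band. They are separated by the gap $(E^-_t,E^+_t)$, where $E^\pm_t=\Phi_t(\xi^\pm_t)$. By \eqref{eq:biane},
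\[
u^\pm_t:=\Re L_t(E^\pm_t)=W(\xi^\pm_t),\qquad\partial_tu^\pm_t=2G(\xi^\pm_t)^2,
\]
where
\[
W=U-\frac{G^2}{2G'},\qquad W'=\frac{G^2G''}{2(G')^2}.
\]
The function $W$ increases from $-\infty$ on $(-p,\xi_c)$ and decreases on $(\xi_c,q)$, and $W(0)=U(0)$. So there is a unique $\xi_*\in(-p,\xi_c)$ with $W(\xi_*)=U(0)$. Put $b=G(\xi_*)>0$ and
\begin{equation}\label{eq:constants}
\begin{gathered}
t_*=-\frac1{4G'(\xi_*)},\qquad E_*=\xi_*+4t_*b,\\
\gamma=4t_*\Big(\frac{G''(\xi_*)}2\Big)^{1/3},\qquad c_p=\Big(\frac{2pqb\gamma}3\Big)^{1/2}.
\end{gathered}
\end{equation}
Thus $t_*<t_c$ and $u^-_{t_*}=U(0)$. Since $\Phi_s''(\xi_s^\pm)\ne0$, we have, uniformly for $s$ in compact subsets of $(0,t_c)$ and $w\in\overline\HH$ near $E^\pm_s$,
\begin{equation}\label{eq:sqrt}
|G_s(w)-G(\xi^\pm_s)|\le C|w-E^\pm_s|^{1/2}.
\end{equation}

\begin{lemma}\label{lem:base}
Let $t_1=pq/4$. Then $t_1<t_*$ and $[0,q]\subset K_{t_1}$. If $t<t_*$, $x\in(-p,0)$ and $U(x)>u^-_t$, then $x\notin K_t$.
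\end{lemma}

\begin{proof}
We have $\xi^+_{t_1}=0$, so $G_{t_1}>0$ on the gap. Hence $u^-_{t_1}<u^+_{t_1}=U(0)$, which gives $t_1<t_*$. A point $x\in(-p,q)$ stays in the gap during its lifetime. By \eqref{eq:conserved}, $\Re L_s(g_s(x))=U(x)$, and $G_s(g_s(x))$ has the sign of $G(x)$. Since $G<0$ on $(0,q)$, no point of $(0,q)$ survives beyond $t_1$.

Now let $x$ be as in the last assertion. It cannot reach $E^-_s$ for $s\le t$, because $u^-_s<U(x)$. If it reached $E^+_s$, then $G(\xi^+_s)\ge0$, so $\xi_s^+\le0$ and $U(x)=W(\xi^+_s)\ge U(0)$. This is impossible.
\end{proof}

\subsection{Reduction to the critical point}

Fix $\alpha=10^{-3}$ and $\eps=\alpha/10$, and put
\begin{gather*}
R=N^{-1/3+\alpha},\qquad\ell=N^{-1/3-\alpha},\qquad y=N^{-3/8},\qquad\eta=Ry,\\
t_\pm=t_*\pm N^{-2/3+3\alpha},\qquad h=h_T=O(N^{-2/3+\eps}).
\end{gather*}
All statements below hold with overwhelming probability, uniformly in time.

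By \eqref{eq:high}, a point of either hull of height at least $y$ is within $y$ of the other hull. For a lower point with real part $x$, $|x|>R/3$, apply Lemma \ref{lem:compare} at $z=x+iN^{-1/3-\alpha/2}$. This is allowed since $|G(z)|\ge cR$, and it shows that the point is within $o(N^{-1/3})$ of the other hull. Consequently
\begin{equation}\label{eq:reduce}
d_H(K^N_t,K_t)=\sup_{x\in[-R/3,R/3]}\big|\dist(x,K^N_t)-\dist(x,K_t)\big|+o(N^{-1/3}).
\end{equation}

\subsection{Times before the critical window}\label{sec:before}

We show that \eqref{eq:far} holds with $t=t_-$ for every $z=x+iy$ with $|x|\le R$. Suppose instead that $s\le t_-$, $B(z,y/2)\subset H_s$ and $|g_s(z)-w|<2h$ for some $w\in\supp\mu_s$. By \eqref{eq:biane}, $|g_s(z)-z|\le2\sqrt s$, and $w$ is within $4\sqrt s$ of a source. So $s$ is bounded below and $L_s$ is uniformly Lipschitz. Then \eqref{eq:conserved} gives
\begin{equation}\label{eq:close}
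|L_s(w)-L(0)|\le CR^2 .
\end{equation}
Taking imaginary parts, the mass between $w$ and the inner edge $E^\pm_s$ of its band is $O(R^2)$. Lemma \ref{lem:regular}(i) gives $|w-E^\pm_s|\le CR^{4/3}$, and hence $|u^\pm_s-U(0)|\le CR^{4/3}$.

Suppose $w$ is in the right band. The formula for $W'$ gives $|W(\xi^+_s)-W(0)|\ge c|\xi^+_s|^3$, so $|G(\xi^+_s)|\le CR^{4/9}$. By \eqref{eq:height} and \eqref{eq:sqrt},
\[
cN^{-3/4}=cy^2\le\Im g_s(z)\,|G_s(g_s(z))|\le ChR^{4/9}\le N^{-4/5},
\]
a contradiction.

Suppose $w$ is in the left band. Then $G(\xi^-_s)\ge c$, so $\Re G_s>0$ on $[w,E^-_s]$ by \eqref{eq:sqrt}. Hence $\Re L_s(w)\le u^-_s\le U(0)-cN^{-2/3+3\alpha}$, which contradicts \eqref{eq:close}.

Lemma \ref{lem:compare} therefore applies at all these points $z$. Together with the previous subsection, it gives
\begin{equation}\label{eq:early}
\sup_{t\le t_-}d_H(K^N_t,K_t)=o(N^{-1/3}).
\end{equation}
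By Lemma \ref{lem:base} and the monotonicity of hulls, every point of $[0,R]$ is within $o(N^{-1/3})$ of both hulls at all times $t\ge t_-$.

\subsection{The leading particle}

Let $k=pN$ and $s\in[t_-,t_+]$. By Theorem \ref{thm:support}, $|\lambda^{(k)}_s-E^-_s|\le h$ and $\lambda^{(k+1)}_s\ge E^+_s-h$. In particular $|\chi_N|\le CN^\eps$. Also $E^-_s=E_*+4b(s-t_*)+o(\eta)$. We claim that
\begin{equation}\label{eq:frozen}
\lambda^{(k)}_s-E^-_s=\gamma N^{-2/3}\chi_N+O(\eta),\qquad s\in[t_-,t_+].
\end{equation}

Let $\psi$ increase smoothly from $0$ on $(-\infty,-1]$ to $1$ on $[1,\infty)$. For each $e\in\eta\mathbb Z$ with $|e-E_*|\le2h$, apply Lemma \ref{lem:transport} on $[t_-,t_+]$ with
\[
w_s=e+4b(s-t_*),\qquad d_s=\eta,\qquad\psi_s(x)=\psi((x-w_s)/\eta),\qquad V_s=b .
\]
Condition (2) holds because $|G_s-b|\le C\sqrt h\le1/(N\eta)$ on the disc, by \eqref{eq:sqrt}. The integral in (3) equals $2N^{-1/4+\alpha}$. Now $\lambda^{(k)}_s\ge w_s+\eta$ implies $Y_s\ge N-k+1$, while $\lambda^{(k)}_s\le w_s-\eta$ implies $Y_s\le N-k$. By the lemma, these cannot both occur in the window for the same $e$. So $\lambda^{(k)}_s-4b(s-t_*)$ oscillates by at most $3\eta$, which proves \eqref{eq:frozen}.

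\subsection{The hulls in the critical window}

Let $s\in[t_-,t_+]$. By reflection across the gap, $L_s-L_s(E^-_s)$ extends to a small fixed disc around $E^-_s$, slit along $(-\infty,E^-_s]$. By \eqref{eq:sqrt} it equals
\[
G(\xi^-_s)(w-E^-_s)+O(|w-E^-_s|^{3/2})
\]
there. Its imaginary part has the sign of $\Im w$, because $\Re G_s>0$ in the disc and $\Im L_s\ge\pi q$ on the upper side of the real diameter. For $z'\in\HH$ with $|z'|\le3R$, put
\[
\theta=L(z')-L_s(E^-_s)=2b^2(t_*-s)-\frac{z'^2}{2pq}+O(R^3).
\]
Note that $|\theta|^{3/2}=o(N^{-1+5\alpha})$. Suppose that $\Im\theta>0$ and $\dist(\theta,(-\infty,0])\ge N^{-9/10}$. Rouch\'e's theorem on the disc with center $E^-_s+\theta/b$ and radius $N^{-1+5\alpha}$ then gives a solution of $L_s(w)=L(z')$, which lies in $\HH$. Hence
\begin{equation}\label{eq:solve}
z'\in H_s,\qquad g_s(z')=E^-_s+\theta/b+O(N^{-1+5\alpha}).
\end{equation}

We use this twice. First, on the rectangle $[-2R,-\ell/2]\times[y/2,2R]$ we have $\Im\theta\ge c\ell y$. So this rectangle lies in $H_{t_+}$, and by \eqref{eq:high},
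\begin{equation}\label{eq:empty}
[-R,-\ell]\times[y,R]\quad\text{meets neither $K_{t_+}$ nor $K^N_{t_+}$}.
\end{equation}

Second, let $z=x+iy$ with $-R\le x\le-\ell$. For $s=t_-$ and $z'\in\HH\cap B(x,|x|/2)$ we have $\Re\theta\ge cN^{-2/3+3\alpha}$, and $\Im\theta>0$ by \eqref{eq:sector}. So these points avoid $K_{t_-}$. The real points of $B(x,|x|/2)$ avoid it by Lemma \ref{lem:base}. Thus $\dist(z,K_{t_-})\ge\ell/3$. By Section \ref{sec:before} and Lemmas \ref{lem:compare} and \ref{lem:distance},
\begin{equation}\label{eq:Aearly}
\min\big(A_{t_-}(z),A^N_{t_-}(z)\big)\ge\frac{c\ell}{y\log N}\ge N^{1/30}.
\end{equation}

Define the decreasing functions
\[
\Theta(s)=4pqb^2(t_*-s),\qquad\Theta^N(s)=\Theta(s)-2pqb\gamma N^{-2/3}\chi_N .
\]
For $s\in[t_-,t_+]$, \eqref{eq:solve} and Proposition \ref{prop:interior} show that $\Im g_s(z)$, $\Im g^N_s(z)$ and $g^N_s(z)-g_s(z)$ are all $O(\eta)$. With \eqref{eq:frozen} we obtain
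\begin{equation}\label{eq:race}
\begin{aligned}
\Re g_s(z)-E^-_s&=\frac{\Theta(s)-x^2}{2pqb}+O(\eta),\\
\Re g^N_s(z)-\lambda^{(k)}_s&=\frac{\Theta^N(s)-x^2}{2pqb}+O(\eta).
\end{aligned}
\end{equation}
Here $\ell^2/\eta=N^{1/24-3\alpha}$. Fix $t\in[t_-,t_+]$ and consider two cases.
\begin{itemize}
\item Suppose $x^2\le\Theta^N(t)-\ell^2$. Then $g^N_s(z)$ is at distance at least $c\ell^2$ from all particles for $s\in[t_-,t]$. With \eqref{eq:Aearly} this gives $A^N_t(z)\ge N^{1/30}$. By Lemma \ref{lem:distance}, the segment $[x,x+iy]$ misses $K^N_t$.
\item Suppose $x^2\ge\Theta^N(t)+\ell^2$. Then $\Re g^N_s(z)-\lambda^{(k)}_s$ is positive at $s=t_-$ and negative at $s=t$. It vanishes in between, so $A^N_t(z)=1$. By Lemma \ref{lem:distance}, $\dist(x,K^N_t)\le5y$.
\end{itemize}
The same two statements hold for $K_t$, with $\Theta$ in place of $\Theta^N$.

Put $D(t)=\sqrt{\Theta(t)_+}$ and $D^N(t)=\sqrt{\Theta^N(t)_+}$. The second case and the last sentence of Section \ref{sec:before} give the upper bound in
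\begin{equation}\label{eq:profile}
\dist(x,K^N_t)=\dist\big(x,\RR\setminus(-D^N(t),0)\big)+o(N^{-1/3}),\qquad|x|\le R/3 .
\end{equation}
For the lower bound, \eqref{eq:empty} and the first case show that every point of $K^N_t$ in $[-R,R]\times[0,R]$ has real part within $\ell$ of $\RR\setminus(-D^N(t),0)$. Points outside this box are farther from $x$ than $0$ is. The same formula holds for $K_t$ and $D(t)$.

\subsection{Conclusion}

We have $D(t_+)=D^N(t_+)=0$. By \eqref{eq:profile}, \eqref{eq:reduce} and monotonicity, $d_H(K^N_t,K_t)=o(N^{-1/3})$ for $t\ge t_+$. In view of \eqref{eq:early}, only $t\in[t_-,t_+]$ matters.

Let $D_1\le D_2$ be the numbers $D(t),D^N(t)$ in increasing order. The distance functions of $\RR\setminus(-D_1,0)$ and $\RR\setminus(-D_2,0)$ differ by at most $\min(D_2/2,D_2-D_1)$, and this value is attained in $[-D_2,0]$. Moreover,
\[
\min(D_2/2,\,D_2-D_1)^2\le\frac{D_2^2-D_1^2}3\le\frac{|\Theta-\Theta^N|}3=c_p^2N^{-2/3}|\chi_N| .
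\]
Both inequalities are equalities at the time when $\min(\Theta,\Theta^N)=|\Theta-\Theta^N|/3$, since then $D_2=2D_1$. As $|\chi_N|\le CN^\eps$, this time lies in the window, and $D_2\le R/3$ at this time. The first assertion of the theorem now follows from \eqref{eq:reduce} and \eqref{eq:profile}.

For $\beta=1,2$, the particles at time $t_*$ are distributed as the eigenvalues of $\operatorname{diag}(\lambda_0)+2\sqrt{t_*}\,\Gamma$. Here $\Gamma$ is a GOE or GUE matrix with off-diagonal variance $1/N$. We use the following case of \cite[Theorem 2.11]{AEKS}. Suppose that such a matrix has bounded expectation, that the solution of its Dyson equation is bounded, and that its self-consistent density is asymptotic to $\pi^{-1}\gamma^{-3/2}\sqrt{E-x}$ at the right edge $E$ of a band. If $k/N$ is the mass to the left of $E$, then $N^{2/3}(\lambda^{(k)}-E)/\gamma$ converges in law to $\mathrm{TW}_\beta$.

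For $\beta=2$ the self-consistent density is that of $\mu_{t_*}$. The solution of the Dyson equation is diagonal with entries $(x_l-\omega_{t_*})^{-1}$, which are bounded by the definition of $\Omega_{t_*}$. The expansion $\Phi_{t_*}(\zeta)-E_*\sim2t_*G''(\xi_*)(\zeta-\xi_*)^2$ gives the required edge behavior, with $\gamma$ as in \eqref{eq:constants}. For $\beta=1$ the Dyson equation of \cite{AEKS} has an extra term, which perturbs $\Phi_{t_*}$ analytically by $O(1/N)$ near $\xi_*$. This moves the edge and $\gamma$ by $O(1/N)$ and does not affect the limit. In both cases $\chi_N$ converges in law to $\mathrm{TW}_\beta$. \qed

\section{Proof of Theorem \ref{thm:three}}\label{sec:three}

We keep the two-source measure $\mu$ and its hydrodynamic chain, although now $\mu^N_0\ne\mu$. We also keep $\eps=10^{-4}$ and $y=N^{-3/8}$. Fix any $a\in(\xi_*,0)$ and put
\[
t_a=\frac{U(0)-U(a)}{2G(a)^2},\qquad a_s=\Phi_s(a).
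\]
The inequality $W(a)>U(0)$ says that $a\in\Omega_{t_a}$. So for $s\le t_a$ the point $a_s$ lies in the gap, at distance at least $c$ from the bands. By \eqref{eq:biane},
\begin{equation}\label{eq:lone}
G_s(a_s)=G(a)>0,\qquad L(0)-L_s(a_s)=2G(a)^2(t_a-s).
\end{equation}
Since $G_{t_a}>0$ on $[E^-_{t_a},a_{t_a}]$, we have $u^-_{t_a}<U(0)$, and so $t_a<t_*$.

Proposition \ref{prop:local}, Lemma \ref{lem:transport} and Proposition \ref{prop:interior} remain true with one displaced particle. Only the initial values in their proofs change. They now satisfy
\[
|\Delta_0|\le\frac2{N\eta_0},\qquad|L^N_0(z)-L(z)|\le\frac{C\log N}N,\qquad|X_0'(z)-G(z)|\le\frac2{Nr}
\]
at the points where they are used, which is within the errors allowed there. The test functions of Section \ref{sec:barrier} with $t\le t_a+N^{-10}$ vanish at $a$ initially, so their barriers are still untouched. Write $\lambda_s$ for the displaced particle. It starts between the two barriers of the gap, so all other particles stay within $h_s$ of $\supp\mu_s$ for $s\le t_a$. Here $h_s$ is defined with $m=qN$.

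While $\lambda_s$ is near $a_s$, \eqref{eq:linear} shows that its drift is $4G_s(\lambda_s)+O(N^{\eps-1})$. By Gr\"onwall's inequality, $Z^N_s=\sqrt N(\lambda_s-a_s)$ converges in law in $C[0,t_a]$ to the solution of
\[
dZ_s=\sqrt\kappa\,dB_s+4G_s'(a_s)Z_s\,ds,\qquad Z_0=0 .
\]
This Gaussian process has full support among continuous paths started at $0$.

By \eqref{eq:lone}, $L_{t_a}(\HH)$ contains an upper half-disc centered at $L(0)$. With \eqref{eq:sector} and Lemma \ref{lem:base}, this shows that $K_{t_a}$ has no point near $0$ in the sector $\Re z<-|z|/10$. Let $I=[-3N^{-1/4},-N^{-1/4}]$. By \eqref{eq:high}, $K^N_{t_a}$ misses $I\times[y,N^{-1/4}]$.

Now let $z=x+iy$ with $x\in I$. Lemma \ref{lem:distance} gives $A_{t_a}(z)\ge cN^{1/8}$. Since $y|G(z)|\ge cN^{-5/8}$, both $h_s$ and $g^N_s(z)-g_s(z)$ are $o(\Im g_s(z))$, by \eqref{eq:height} and Proposition \ref{prop:interior}. So for $s\le t_a$, every particle other than $\lambda_s$ is at distance at least $cN^{1/8}\Im g^N_s(z)$ from $g^N_s(z)$.

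It remains to compare $g^N_s(z)$ with $\lambda_s$. We have $L(z)=L(0)+O(N^{-1/2})$ and $\Im L(z)=\pi q+O(N^{-5/8})$. Invert $L_s$ near $a_s$ and use \eqref{eq:lone}. This gives constants $\delta,C_1>0$ such that, for $t_a-\delta\le s\le t_a$,
\[
\Re g^N_s(z)\ge a_s-C_1N^{-1/2},\qquad\Im g^N_s(z)\le C_1N^{-5/8},
\]
and $\Re g^N_{t_a}(z)\le a_{t_a}+C_1N^{-1/2}$. For $s\le t_a-\delta$, \eqref{eq:lone} gives $|g^N_s(z)-a_s|\ge c$, while $\Im g^N_s(z)\le y$.

Each of the following two events has probability bounded below.
\begin{itemize}
\item $Z^N_{t_a}>2C_1$. Then $\Re g^N_s(z)-\lambda_s$ changes sign on $[0,t_a]$. So $A^N_{t_a}(z)=1$, and $\dist(x,K^N_{t_a})\le5y$ for all $x\in I$.
\item $Z^N_s<-2C_1$ on $[t_a-\delta,t_a]$, and $\sup_s|Z^N_s|\le N^{1/4}$. Then $A^N_{t_a}(z)\ge cN^{1/8}$ for all $x\in I$. By Lemma \ref{lem:distance}, $K^N_{t_a}$ misses $I\times[0,y]$, and hence all of $I\times[0,N^{-1/4}]$.
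\end{itemize}
Let $x_0=-2N^{-1/4}$. The distance from $x_0$ to $K^N_{t_a}$ is at most $5y$ on the first event and at least $N^{-1/4}$ on the second. For any deterministic $K$, it differs from $\dist(x_0,K)$ by at least $N^{-1/4}/3$ on one of the two events. \qed

\appendix

\section{Regularity of the limiting measure}

The constants in the following lemma are absolute.

\begin{lemma}\label{lem:regular}
Let $t>0$ and $p_{\min}=\min_lp_l=m/N$.
\begin{enumerate}
\item[(i)] The support of $\mu_t$ is a union of closed intervals $I_1,\dots,I_n$ with disjoint interiors, called bands, such that $\mu_t(I_l)=p_l$. Every interval $J\subset I_l$ satisfies
\[
|J|\le C\sqrt t\,p_l^{-1/6}\mu_t(J)^{2/3}.
\]
\item[(ii)] If $w\in\RR$ is at distance $d>0$ from $\supp\mu_t$, then $\omega_t'(w)\ge(tp_{\min})^{1/4}(2d)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $I_l$ be the closure of the set of $w$ for which $\mu_t(w,\infty)$ lies strictly between $\mu(x_l,\infty)$ and $\mu[x_l,\infty)$. Where the density vanishes, $\omega_t$ is real and \eqref{eq:count} applies. So the density is positive in the interior of $I_l$.

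A quantile $w_t$ in this interior is defined by keeping $\Im L_t(w_t)$ constant. Since $\partial_tL_t=-2G_t^2$, it moves with velocity $4\Re G_t(w_t)$. On $\overline{\Omega_t}$ we have $|4tG'|\le1$, so $\Re\omega_t'=\Re(1+4tG'(\omega_t))^{-1}\ge1/2$. As $4tG_t'=1-\omega_t'$, this gives $4\Re G_t'\le1/(2t)$. Hence the distance between two quantiles of the same band, divided by $\sqrt t$, is nonincreasing in $t$.

As $t\to0$ with $\mu$ fixed, $t^{-1/2}(\Phi_t(x_l+\sqrt t\zeta)-x_l)\to\zeta+4p_l/\zeta$. So the restriction of $\mu_t$ to $I_l$, centered at $x_l$ and dilated by $t^{-1/2}$, tends to the semicircle of mass $p_l$ and radius $4\sqrt{p_l}$. An interval of mass $\theta$ in the support of this semicircle has length at most $C\sqrt{p_l}\,(\theta/p_l)^{2/3}$. This proves (i).

(ii) For $\zeta\in\Omega_t$ we have $|\zeta-x_l|\ge2\sqrt{tp_l}$, and therefore
\[
|\Phi_t''(\zeta)|\le8t\sum_lp_l|\zeta-x_l|^{-3}\le(tp_{\min})^{-1/2}.
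\]
On a gap, the function $\omega_t'(w)^{-2}=\Phi_t'(\omega_t(w))^2$ has derivative $2\Phi_t''(\omega_t(w))$, and it vanishes at the edges. So it is at most $2d(tp_{\min})^{-1/2}$.
\end{proof}

\end{document}
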